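# How Many Swaps? — an Extrapolation Approach to Adjusting Mutual Information for Chance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adjusted Mutual Information (AMI) compares two clusterings of $N$ points against a baseline in which all labels are permuted. Its pairwise variant exchanges only two labels, and published benchmarks disagree on how much is lost. We ask how many random swaps determine the full baseline when their effects may be extrapolated linearly. On average, one swap goes a long way: under the permutation model, the pairwise score has correlation above $0.89$ with the AMI for all cluster sizes. In the worst case, the answer is $\Theta(\sqrt N)$. The best error attainable with $K\le\sqrt N$ swaps has order $\log(N/K^2)$, up to an additive constant, and $O(\sqrt N)$ swaps recover the AMI of every pair of clusterings to any fixed precision.

## Introduction

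Mutual information is a standard measure of agreement between clusterings, but even unrelated clusterings share some information. The *Adjusted Mutual Information* (AMI) therefore subtracts the *expected mutual information* (EMI) under a random permutation of the labels (Vinh, Epps, and Bailey 2010). The *Standardized Mutual Information* (SMI) divides this difference by the standard deviation (Romano et al. 2014).

Lazarenko and Bonald (2021) replaced the permutation by a single random swap. They found a Spearman correlation above $0.95$ with the full adjustment on 65 of 79 datasets. Klede et al. (2023) normalized the pairwise score and compared it with their Monte Carlo method FastAMI. They observed a systematic overestimate of the EMI, and a correlation of only $0.577$ on the same benchmark suite. Both comparisons are empirical. To our knowledge, no error bound relating the two adjustments has been published.

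One swap removes only a small part of the shared information, so its effect has to be extrapolated before it is compared with the EMI. This suggests a question that lies between the two methods: *how many swaps does the adjustment for chance need, if one extrapolates as well as possible?*

We give an answer on average and an answer in the worst case. Under the permutation model, multiplying the pairwise score by $5N/18$ reproduces the full adjustment with a root mean square error of at most $4/9$ of a standard deviation, whatever the cluster sizes (Theorem 1). No rescaling can guarantee less than $1/3$.

For arbitrary pairs of clusterings, order $\sqrt N$ swaps are sufficient (Theorem 2) and necessary (Theorem 3) to obtain the EMI to a fixed precision. Without extrapolation, order $N$ swaps are necessary. Moving a vanishing fraction of the labels thus determines the effect of moving all of them, through weights that do not depend on the clusterings.

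## Background and Related Work

Let $u,v$ be clusterings of $N\ge4$ points with marginals $A=\{a_1,\dots,a_R\}$ and $B=\{b_1,\dots,b_C\}$ and overlaps $n_{ij}$. With natural logarithms and $\varphi(n)=n\log n$, their mutual information $I$ satisfies

$$NI=\sum_{i,j}\varphi(n_{ij})-\sum_i\varphi(a_i)-\sum_j\varphi(b_j)+\varphi(N).\tag{1}$$

The *permutation model* permutes the labels of $v$ uniformly at random, which affects only the first sum. With $\mathrm{EMI}=\mathrm E\{I\mid A,B\}$ and the entropy $H$, put

$$D=\frac{H(u)+H(v)}2-\mathrm{EMI},\qquad \mathrm{AMI}=\frac{I-\mathrm{EMI}}{D}.\tag{2}$$

Statements about the AMI assume $D>0$.

A *swap* draws two points independently and uniformly and exchanges their labels in $v$. Let $\mathrm{EMI}_t$ be the expected mutual information after $t$ independent swaps. Then $\mathrm{EMI}_0=I$, and $I-\mathrm{EMI}_1$ is the unnormalized *pairwise score* of Lazarenko and Bonald. We define a *$K$-swap rule* as an estimate

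$$\widehat{\mathrm{EMI}}=\sum_{t=0}^K w_t\,\mathrm{EMI}_t,\qquad \sum_{t=0}^Kw_t=1,$$

with real weights that depend only on $N$. The constraint gives $I-\widehat{\mathrm{EMI}}$ mean zero under the permutation model, so every rule is an adjustment for chance. Substituting $\widehat{\mathrm{EMI}}$ in Equation 2 defines $\widehat D$ and $\widehat{\mathrm{AMI}}$, and

$$1-\widehat{\mathrm{AMI}}=(1-\mathrm{AMI})\,D/\widehat D.\tag{3}$$

Under swaps, each overlap follows the Bernoulli–Laplace chain, whose diagonalization by Hahn polynomials is classical (Diaconis and Shahshahani 1987). We also use the spectral representation of birth-and-death chains (Karlin and McGregor 1957) and the Chebyshev truncation of exponentials (see Sachdeva and Vishnoi 2014). The lower bound follows the polynomial method of Nisan and Szegedy (1994), with the interpolation nodes of Špalek (2008).

Related uses of extrapolation and polynomial approximation include species estimation (Good and Toulmin 1956) and entropy estimation (Wu and Yang 2016). Gates (2025) relates mutual information to pair-counting indices, which are different from the pairwise adjustment studied here.

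We write $\Delta f(n)=f(n+1)-f(n)$ and $(x)_k=x(x-1)\cdots(x-k+1)$. On $[-1,1]$, the Chebyshev polynomials satisfy (Rivlin 1990)

$$|T_j^{(r)}(z)|\le T_j^{(r)}(1)=\prod_{i=0}^{r-1}\frac{j^2-i^2}{2i+1}\le j^{2r}.\tag{4}$$

## Method

For a function $f$ of the permuted clustering, let

$$Lf(v)=\tfrac N2\big(f(v)-\mathrm E\{f(v\text{ after one swap})\}\big).$$

This operator is self-adjoint under the permutation model, and $\mathrm{EMI}_t=(1-2L/N)^tI$. Hence the $K$-swap rules are exactly the estimates $Q(L)I$, where $Q$ is a real polynomial of degree at most $K$ with $Q(0)=1$.

### Swaps on a Single Overlap

The overlap $X$ of two sets of sizes $a,b$ is hypergeometric with mean $ab/N$. On functions of $X$, the operator $G=NL$ acts as

$$Gf(n)=\alpha_n\Delta f(n-1)-\beta_n\Delta f(n),\tag{5}$$

where $\alpha_n=n(N-a-b+n)$ and $\beta_n=(a-n)(b-n)$.

Let $G_j$, $X_j$ and $\beta^{(j)}$ belong to the parameters $(N-2j,a-j,b-j)$. Taking differences in Equation 5 and using $\alpha_n-\beta_n=Nn-ab$ gives

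$$\Delta G_j=(G_{j+1}+N-2j)\Delta.\tag{6}$$

Moreover, $\beta^{(j)}_n\,\mathrm P\{X_j=n\}$ is proportional to $\mathrm P\{X_{j+1}=n\}$. Calling the factor $\kappa_j$, summation by parts gives

$$\mathrm E\{(f\,G_jg)(X_j)\}=\mathrm E\{(\beta^{(j)}\Delta f\,\Delta g)(X_j)\}=\kappa_j\,\mathrm E\{(\Delta f\,\Delta g)(X_{j+1})\}.\tag{7}$$

Let $h_k$, for $0\le k\le\min\{a,b,N-a,N-b\}$, be the orthonormal polynomials of $X$ with positive leading coefficients. By Equation 6, $G$ does not raise degrees, and it multiplies a leading coefficient of degree $k$ by $k(N-k+1)$. Since $G$ is self-adjoint,

$$Lh_k=y_kh_k,\qquad y_k=k(N-k+1)/N.$$

The eigenvalues $y_0=0$, $y_1=1$, $y_2=2-2/N,\dots$ increase strictly for $k\le N/2$. They do not depend on $a$ or $b$.

### Average Error of a Single Swap

We show that most of the variance of $I$ belongs to the first few eigenvalues. The main ingredient is an inequality for $\psi=\Delta^2\varphi$ and $\chi=(\Delta\psi)^2$.

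**Lemma 1.** *Every hypergeometric variable $X$ satisfies $\mathrm E\{X\}\,\mathrm E\{\chi(X)\}\le\frac85\,\mathrm E\{\psi(X)\}^2$.*

*Proof.* Let $Y$ be an independent copy of $X$. We have to compare $\mathrm E\{Y\chi(X)\}$ with $\mathrm E\{\psi(X)\psi(Y)\}$.

The sequence $n!\,\mathrm P\{X=n\}$ is log-concave and supported on an interval. Given $X+Y=s$, the law of $X$ is therefore $\mathrm{Bin}(s,\frac12)$ reweighted by a nonincreasing function of $|x-s/2|$. Such a law is a mixture of binomial laws conditioned on intervals $\{j,\dots,s-j\}$. It thus suffices to show

$$\sum_{x=j}^{s-j}\binom sx(s-x)\chi(x)\le\frac85\sum_{x=j}^{s-j}\binom sx\psi(x)\psi(s-x).\tag{8}$$

Expanding the logarithms gives

$$\psi(n)=\sum_{i\ge1}\frac{1}{i(2i-1)(n+1)^{2i-1}}.$$

It follows term by term that $\psi(n)\ge1/(n+1)$, that $|\Delta\psi|$ is decreasing and convex, and that $(n+1)(n+2)|\Delta\psi(n)|$ is nonincreasing. Table 1 lists the numerical values we need.

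| $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\psi(n)\ge$ | 1.386 | 0.523 | 0.339 | 0.252 | 0.201 | 0.167 | 0.143 |
| $\chi(n)\le$ | 0.7449 | 0.0337 | 0.0076 | 0.0027 | 0.0012 | 0.0006 | 0.0004 |
| left sum $\le$ | 0 | 0.75 | 1.56 | 2.46 | 3.49 | 4.69 | 6.14 |
| right sum $\ge$ | 1.92 | 1.44 | 1.48 | 1.76 | 2.30 | 3.22 | 4.75 |

*Table 1: Bounds on $\psi$ and $\chi$, and the resulting bounds on the two sums in Equation 8 for $s=n$ and $j=0$. The last row does not include the factor $8/5$.*

For $s\le6$ and $j=0$, the table proves Equation 8.

For $s\le6$ and $j\ge1$, pair $x$ with $x'=s-x$. The average $\frac12(x'\chi(x)+x\chi(x'))$ is at most $3\chi(\min\{x,x'\})$. If the minimum is $1$, this is below $0.11$, while $\psi(x)\psi(x')\ge1/12$. Otherwise it is below $0.03$, while $\psi(x)\psi(x')\ge1/16$. So Equation 8 holds pair by pair.

For $s\ge7$, use $\psi(x)\psi(s-x)\ge4/(s+2)^2$ on the right. On the left, $(s-x)\chi(x)$ is convex, so conditioning on a central interval does not increase its binomial mean. The sequence $(x+4)_4\,\chi(x)$ is nonincreasing, and Table 1 gives

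$$\chi(x)\le0.58\cdot\mathbf 1\{x=0\}+\frac{4.05}{(x+4)_4}.$$

For $X'\sim\mathrm{Bin}(s-1,\frac12)$ we have $\mathrm E\{1/(X'+4)_4\}\le16/(s+3)_4$. The binomial mean of $(s-x)\chi(x)$ equals $\frac s2\mathrm E\{\chi(X')\}$. The ratio of the two sums in Equation 8 is therefore at most

$$0.145\,\frac{s(s+2)^2}{2^s}+8.1\,\frac{s+2}{(s+1)(s+3)}.$$

This decreases for $s\ge7$ and is below $1.56$ at $s=7$. ∎

**Theorem 1.** *For all marginals $A,B$, the rule $\widehat{\mathrm{EMI}}=I-\frac{5N}{18}(I-\mathrm{EMI}_1)$ satisfies*

$$\mathrm E\{(\widehat{\mathrm{EMI}}-\mathrm{EMI})^2\mid A,B\}\le\tfrac{16}{81}\operatorname{Var}\{I\mid A,B\}.$$

*If this variance is positive, the correlation of the pairwise score with the AMI, and with the SMI, is at least $\sqrt{65}/9>0.89$ under the permutation model.*

*Proof.* For each cell $c=(i,j)$, expand $\varphi(n_c)=\sum_kf^c_k\,h^c_k(n_c)$, with $f_k^c=0$ where $h_k^c$ does not exist. Let $V_k$ be the second moment of $\sum_cf_k^ch_k^c(n_c)$. These sums are eigenfunctions of $L$ with distinct eigenvalues, so $N^2\operatorname{Var}\{I\}=\sum_{k\ge1}V_k$. Put $\pi_k=y_k(y_k-1)(y_k-y_2)$, which is zero for $k\le2$ and positive otherwise. We first show that

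$$\sum_{k\ge3}\pi_kV_k\le\tfrac{16}5(y_2-1)V_2.\tag{9}$$

Only cells for which $h_2^c$ exists contribute to either side.

*One cell.* Equations 6 and 7 give, for every function $g$,

$$\mathrm E\{(f\,G(G-N)g)(X)\}=\kappa_0\kappa_1\,\mathrm E\{(\Delta^2f\,\Delta^2g)(X_2)\}.$$

Let $d=\Delta^2h_2$, a positive constant. The choices $(f,g)=(h_2,h_2)$ and $(\varphi,h_2)$ yield

$$N^2y_2(y_2-1)=\kappa_0\kappa_1d^2,\qquad f_2=\mathrm E\{\psi(X_2)\}/d>0.$$

Next take $f=\varphi$ and $g=(G-Ny_2)\varphi$, so that $\Delta^2g=G_2\psi$. We have $\beta^{(2)}\le(a-2)(b-2)=(N-4)\,\mathrm E\{X_2\}$. The first equality in Equation 7 and Lemma 1 then give

$$N^3\sum_k\pi_kf_k^2=\kappa_0\kappa_1\,\mathrm E\{(\beta^{(2)}\chi)(X_2)\}\le\tfrac85(N-4)\,\kappa_0\kappa_1d^2f_2^2.$$

Since $y_2\le2$, it follows that $\sum_k\pi_kf_k^2\le\frac{16}5(y_2-1)f_2^2$.

*Two cells.* Let $c,c'$ have cluster sizes $a,b$ and $a',b'$, and put $\gamma_k^{cc'}=\mathrm E\{h_k^c(n_c)\,h_k^{c'}(n_{c'})\}$. We may permute both clusterings independently. Counting ordered $k$-tuples of points gives

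$$\mathrm E\{(n_{c'})_k\mid n_c=n\}=\rho_k\cdot(m)_k.$$

Here $m$ is $n$, $a-n$, $b-n$ or $N-a-b+n$, according as the cells coincide, share only their row, share only their column, or share neither. The product $\rho_k$ contains the factor $(a')_k/(N-a)_k$ if the rows differ, and the factor $(b')_k/(N-b)_k$ if the columns differ. In all cases, $\rho_k$ is nonnegative and nonincreasing in $k$.

Let $\ell_k,\ell'_k$ be the leading coefficients of $h^c_k,h_k^{c'}$. Orthogonality of $h_k^c$ to lower degrees gives $\gamma_k^{cc'}=(\pm1)^k\rho_k\ell_k'/\ell_k$. Exchanging the cells gives the same formula with $\rho'_k$ and the reciprocal ratio. Multiplying the two yields $(\gamma_k^{cc'})^2=\rho_k\rho_k'$. Hence $|\gamma_k^{cc'}|\le\gamma_2^{cc'}$ for $k\ge2$.

By the Cauchy–Schwarz inequality and the bound for one cell,

$$\sum_k\pi_kV_k\le\sum_{c,c'}\gamma_2^{cc'}\sum_k\pi_k|f_k^cf_k^{c'}|\le\tfrac{16}5(y_2-1)\sum_{c,c'}\gamma_2^{cc'}f_2^cf_2^{c'},$$

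which is Equation 9.

*The rule.* It corresponds to $Q(y)=1-5y/9$, and

$$Q(y)^2-\tfrac{16}{81}=\tfrac{25}{81}(y-1)\big(y-\tfrac{13}5\big).$$

The quadratic $15y^2-110y+208$ has negative discriminant. Thus $y-\frac{13}5\le\frac3{16}y(y-2)\le\frac3{16}y(y-y_2)$ for $y\ge0$. With Equation 9,

$$\sum_{k\ge1}(y_k-1)\big(y_k-\tfrac{13}5\big)V_k\le-\tfrac35(y_2-1)V_2+\tfrac3{16}\sum_{k\ge3}\pi_kV_k\le0.$$

The mean square error is $N^{-2}\sum_{k\ge1}Q(y_k)^2V_k$, so the first claim follows.

The pairwise score $\frac2NLI$ has mean zero and positive covariance with $I$. A multiple of it leaves at most $16/81$ of the variance of $I$ unexplained, so its squared correlation with $I$ is at least $65/81$. For fixed marginals, the AMI and the SMI are increasing affine functions of $I$. ∎

### Upper Bound to the Worst-Case Error

Clusterings of practical interest can have exponentially small probability under the permutation model, so a bound in mean square says little about them. To control every pair, we reduce the problem to the event that two sets are disjoint.

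Consider sets of sizes $l,b$ with current overlap $r$. Let $p_n=\mathrm P\{X=n\}$, and let $\mathbf 1_n$ be the indicator of $X=n$. For an entire function $Q$, put

$$F_Q(r)=(Q(L)\mathbf 1_0)(r),\qquad Z_Q(r)=F_Q(r)-p_0.$$

Both vanish if $l+b>N$. Otherwise $F_Q(0)=\int Q\,d\omega$, where $\omega$ is the probability measure with mass $p_0h_k(0)^2$ at $y_k$. In particular, $\omega(\{0\})=p_0$.

**Lemma 2.** *There is a positive measure $\nu$ on $[0,N]$ of mass at most one, independent of $Q$, such that*

$$F_Q(r)=(-1)^r\int Q^{(r)}\,d\nu.$$

*The function $g_r(\tau)=(e^{-\tau L}\mathbf 1_0)(r)$ has modulus at most one on*

$$\Omega=\{\tau\in\mathbb C:\operatorname{Re}\tau>0,\ |\tau|(1-e^{-\operatorname{Re}\tau})<\operatorname{Re}\tau\},$$

*which is an open set containing $(0,\infty)$. For real $\tau>0$ and $r\ge1$, we have $|g_r(\tau)-p_0|\le\sqrt r\,e^{-\tau/2}$.*

*Proof.* Assume $l+b\le N$. The matrix of $L$ is tridiagonal with nonzero off-diagonal entries. Hence $\mathbf 1_r=P_r(L)\mathbf 1_0$ for a polynomial $P_r$ of degree $r$. By self-adjointness, the $P_r$ are orthogonal with respect to $\omega$, and $F_Q(r)=(p_0/p_r)\int QP_r\,d\omega$.

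The zeros $x_1,\dots,x_r$ of $P_r$ lie in $[0,N]$. Subtract from $Q$ its interpolant at these zeros, which is orthogonal to $P_r$. This shows that $F_Q(r)$ is a constant multiple of $\int Q[x_1,\dots,x_r,y]\,P_r(y)^2\,d\omega(y)$, where the bracket denotes a divided difference. By the Hermite–Genocchi formula, it is thus a constant times an average of $Q^{(r)}$ over a probability measure on $[0,N]$. The choice $Q(y)=y^r$ identifies the constant as

$$(-1)^r\prod_{n=1}^r\frac{\alpha_n}{Nn}.$$

Each factor lies in $(0,1]$, which proves the first claim.

In particular, $g_r(\tau)=\tau^r\int e^{-\tau y}\,d\nu$, so

$$|g_r(\tau)|\le(|\tau|/\operatorname{Re}\tau)^r\,g_r(\operatorname{Re}\tau).$$

For real $\tau$, $g_r(\tau)$ is the probability that the continuous-time chain started at $r$ is at $0$ at time $\tau$. Its downward rates are $\alpha_n/N\le n$. The hitting time of $0$ therefore dominates a sum of independent exponentials with rates $1,\dots,r$, which is distributed as the maximum of $r$ standard exponentials. Thus $g_r(\tau)\le(1-e^{-\tau})^r$, and the second claim follows.

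Finally, couple the chains started at $r$ and at $0$ monotonically. Their expected difference at time $\tau$ is $re^{-\tau}$, because $y_1=1$. Hence $0\le g_0-g_r\le re^{-\tau}$. The formula $g_0=\int e^{-\tau y}\,d\omega$ gives $0\le g_0-p_0\le e^{-\tau}$. So $|g_r-p_0|\le\min\{1,re^{-\tau}\}\le\sqrt r\,e^{-\tau/2}$. ∎

The next lemma transfers bounds on $Z_Q$ to the mutual information.

**Lemma 3.** *Let $Q$ be a polynomial with $Q(0)=1$, and let $\delta>0$ and $\Lambda\ge1$. Suppose that $|Q(y_k)|\le\delta\min\{y_k-1,\Lambda\}$ for $1\le k\le N/2$, and that $|Z_Q(r)|\le\delta\sqrt r$ for all set sizes and all overlaps $r\ge1$. Then every pair of clusterings satisfies*

$$|Q(L)I-\mathrm{EMI}|\le\delta\,(5+\log\Lambda)\min\{2,24D\}.$$

*Proof.* Since $Q(0)=1$ and $Q(1)=0$, the operator $Q(L)-\mathrm E$ annihilates affine functions of an overlap. In particular, $Z_Q=0$ if $\min\{l,b\}\le1$.

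*Small overlaps.* Let $l,b\ge2$ with $l+b\le N$, and put $\mu=lb/N$. Equation 5 gives

$$\int y\,d\omega=\mu,\qquad\int y(y-1)\,d\omega=\mu^2+\mu\alpha_1/N-\mu\le\mu^2.$$

We also have $Z_Q(0)=\int_{y>0}Q\,d\omega$ and $\mu\,(Z_Q(0)-Z_Q(1))=\int yQ\,d\omega$. Therefore

$$|Z_Q(0)|\le\delta\min\{\mu^2,\mu,\Lambda\},\qquad|Z_Q(1)|\le2\delta\mu.$$

Using $l\le2(l-1)$ for $l\ge2$, we obtain in all cases

$$|Z_Q(r)|\le\delta\Big(2\tfrac{b^2}{N^2}\,l(l-1)+4\tfrac bN\,r(l-1)+r(r-1)\Big).\tag{10}$$

*One cell.* Consider a cell with cluster sizes $a,b$, overlap $n$ and mean $\lambda=ab/N$. Keep each point of the cluster of $u$ independently with probability $1-e^{-\tau}\le\tau$. The probability that no kept point lies in the cluster of $v$ is $e^{-\tau X}$. Hence $(Q(L)-\mathrm E)e^{-\tau X}$, evaluated at $n$, is the mean of $Z_Q(r)$, where $l$ counts the kept points and $r$ counts those in the overlap.

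Put $\theta=\tau(n+\lambda)$. The means of $l(l-1)$, $r(l-1)$ and $r(r-1)$ are at most $\tau^2a^2$, $\tau^2na$ and $\tau^2n^2$. By Equation 10, the mean of $|Z_Q(r)|$ is at most $2\delta\theta^2$. By Jensen's inequality, applied to $|Z_Q(r)|\le\delta(\min\{\mu,\Lambda\}+\sqrt r)$, it is also at most $\delta(\min\{\theta,\Lambda\}+\sqrt\theta)$.

Now use the representation

$$\varphi(n)=\int_0^\infty\big(e^{-\tau n}-1+n(1-e^{-\tau})\big)\frac{d\tau}{\tau^2}.$$

It holds because both sides vanish at $0$ and $1$ and have second derivative $1/n$. Splitting the integral at $\theta=1$ gives

$$|(Q(L)\varphi)(n)-\mathrm E\{\varphi(X)\}|\le\delta\,(5+\log\Lambda)\,W\quad\text{with }W=n+\lambda.$$

In two cases another value of $W$ is available. If $a=1$ or $b=1$, then $\varphi(X)=0$ and we may take $W=0$. If $a+b>N$, then $e^{-\tau X}=e^{-\tau(a+b-N)}e^{-\tau X'}$, where $X'$ is the overlap of the complements. Applying the argument to $X'$, we may take $W=(N-a)+(N-b)$.

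*All cells.* Use the smallest available $W$ in each cell. By Equation 1, it remains to show $\sum W\le N\min\{2,24D\}$. Row $i$ contributes at most $2a_i$, and nothing if $a_i=1$. The same holds for columns. Thus

$$\sum W\le2N,\qquad\sum W\le4\min\{N-R,N-C\}.$$

Put $\bar a=N-\max_ia_i$ and $\bar b=N-\max_jb_j$. We have $2D=\mathrm E\{H(v\mid u)+H(u\mid v)\}$. The inequality $n\log(a/n)\ge n(a-n)/a$ and the identity $\mathrm E\{X(a-X)\}=(a)_2\,b(N-b)/(N)_2$ then give

$$2ND\ge(N-R)\,\bar b/N+(N-C)\,\bar a/N.$$

If $\max\{\bar a,\bar b\}\ge N/2$, this yields $\sum W\le16ND$. Otherwise $N-R$ and $N-C$ are at least $N/4$, so $\bar a+\bar b\le8ND$. The cell of the two largest clusters then contributes at most $\bar a+\bar b$, and the other cells together at most $2(\bar a+\bar b)$. Hence $\sum W\le24ND$. ∎

**Theorem 2.** *(a) For $1\le K\le\sqrt N$, the $K$-swap rule given by*

$$Q_K(y)=\frac{T_K(1-y/N)-T_K(1-1/N)}{1-T_K(1-1/N)}$$

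*satisfies $|\widehat{\mathrm{EMI}}-\mathrm{EMI}|\le8\log(N/K^2)+40$ for every pair of clusterings.*

*(b) For each $\varepsilon>0$ there is a constant $c_\varepsilon$ with the following property. For every $N$ and $K\ge c_\varepsilon\sqrt N$, there is a $K$-swap rule that satisfies, for every pair of clusterings,*

$$|\widehat{\mathrm{EMI}}-\mathrm{EMI}|\le\varepsilon\qquad\text{and}\qquad|\widehat{\mathrm{AMI}}-\mathrm{AMI}|\le\varepsilon.$$

*Proof.* (a) Put $s=K^2/N\le1$. By Equation 4, the $r$-th derivative of $T_K(1-y/N)$ is bounded in modulus by $s^r$ on $[0,N]$, and the first derivative at $0$ is $-s$. The denominator of $Q_K$ is thus at least $s-s^2/2\ge s/2$. On $[0,N]$, this gives $|Q_K|\le4/s$ and $|Q_K^{(r)}|\le2$ for $r\ge1$. Also $Q_K(0)=1$ and $Q_K(1)=0$. By Lemma 2, $|Z_{Q_K}(r)|\le3$ for $r\ge1$. So Lemma 3 applies with $\delta=4$ and $\Lambda=1/s$.

(b) We first simulate short times by polynomials, and then continue analytically to a long time.

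*Short times.* For $0<\tau\le\frac12$, expand $e^{\tau N(z-1)}=\sum_jq_jT_j(z)$. The $q_j$ are nonnegative, because every power of $z$ is a nonnegative combination of Chebyshev polynomials. Differentiation gives $\sum_jq_jT_j^{(r)}(1)=(\tau N)^r$. Put

$$S_\tau(y)=\sum_{j\le K}q_jT_j(1-y/N).$$

On $[0,N]$, the $r$-th derivative of $e^{-\tau y}-S_\tau(y)$ is bounded in modulus by $N^{-r}\sum_{j>K}q_jT_j^{(r)}(1)$.

For $r>K/2$, this is at most $\tau^r\le2^{-K/2}\le5/K^2$. For $r\le K/2$, Equation 4 gives $T_j^{(r)}(1)\le\frac{4(2r+1)}{3K^2}T_j^{(r+1)}(1)$ when $j>K$. The bound is then at most $\frac43(2r+1)\tau^{r+1}N/K^2\le N/K^2$. In both cases,

$$\Big|\frac{d^r}{dy^r}\big(e^{-\tau y}-S_\tau(y)\big)\Big|\le\frac{5N}{K^2}\qquad(r\ge0,\ 0\le y\le N).\tag{11}$$

*Continuation.* Fix $0<\delta\le\frac12$ and put $\tau_*=2\log(1/\delta)$. Choose a closed rectangle in $\Omega$ whose interior contains $[\frac14,\tau_*]$. We apply Runge's theorem to the closed exterior of the rectangle, including $\infty$. It shows that on the boundary, $1/(\zeta-\tau_*)$ is a uniform limit of linear combinations of the powers $(\zeta-\frac14)^{-k}$ with $k\ge1$. These powers are in turn uniform limits of divided differences in $\tau$ of $1/(\zeta-\tau)$ at real points near $\frac14$.

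Cauchy's formula therefore provides finitely many times $\tau_i\in(0,\frac12]$ and coefficients $\xi_i$, depending only on $\delta$, such that

$$\Big|g(\tau_*)-\sum_i\xi_i\,g(\tau_i)\Big|\le\delta\tag{12}$$

for every holomorphic $g$ on $\Omega$ with $|g|\le1$. We only use functions that are real on the real axis, so we may replace the $\xi_i$ by their real parts.

Let $Q_*=\sum_i\xi_iS_{\tau_i}$, and suppose that $K^2/N\ge\max\{1,5\sum_i|\xi_i|/\delta\}$. Equations 11 and 12, the latter with $g(\tau)=e^{-\tau y}$, give $|Q_*(y)-e^{-\tau_*y}|\le2\delta$ on $[0,N]$. Thus $|Q_*(0)-1|\le2\delta$, and $|Q_*|\le3\delta$ on $[1,N]$. The same equations with $g=g_r$, together with Lemma 2, give $|Z_{Q_*}(r)|\le3\delta\sqrt r$ for $r\ge1$.

*The rule.* With $M=\lfloor\sqrt N\rfloor$, put

$$Q=Q_*-Q_*(1)+\big(1-Q_*(0)+Q_*(1)\big)\,Q_M.$$

Then $\deg Q\le K$, $Q(0)=1$ and $Q(1)=0$. By the proof of (a), $Q_M$ and all its derivatives are bounded by $16$ on $[0,N]$. So the correction changes $Q_*$ and $Z_{Q_*}$ by $O(\delta)$. Since $y_k-1\ge\frac12$ for $k\ge2$, Lemma 3 applies with $\Lambda=1$ and an absolute multiple of $\delta$. It yields

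$$|\widehat{\mathrm{EMI}}-\mathrm{EMI}|=O(\delta)\min\{1,D\}.$$

It remains to pass to the AMI. The variation of information $\mathrm{VI}=H(u)+H(v)-2I$ is a metric (Meilă 2007). For independent random permutations $u',v'$ of $u,v$,

$$\mathrm{VI}(u,v)\le\mathrm E\{\mathrm{VI}(u,v')+\mathrm{VI}(v',u')+\mathrm{VI}(u',v)\}=6D.$$

Hence $0\le1-\mathrm{AMI}\le3$. For small $\delta$, Equation 3 gives $|\widehat{\mathrm{AMI}}-\mathrm{AMI}|=O(\delta)$. Choosing $\delta$ small in terms of $\varepsilon$ completes the proof. ∎

These rules are not meant to compete with FastAMI in runtime, since evaluating many swaps is expensive. They show how much of the baseline is determined by small perturbations of the given clustering.

## Synthetic Examples

We now test both theorems on clusterings for which the errors can be analyzed by hand. Throughout, $u$ consists of one cluster of size $a=\lfloor N/2\rfloor$ and singletons.

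### Lower Bound to the Average Error

Let $v$ consist of one pair and singletons. Then $I$ is an affine function of $\mathbf 1\{X=2\}$, where $X$ is the overlap of the pair with the large cluster. As $N\to\infty$, $X$ tends in law to $\mathrm{Bin}(2,\frac12)$, and $V_1/V_2\to2$. The squared correlation of $I$ with the pairwise score is

$$\frac{(V_1+y_2V_2)^2}{(V_1+V_2)(V_1+y_2^2V_2)}\longrightarrow\frac89.$$

So the constant $16/81$ in Theorem 1 cannot be lowered below $1/9$, even with a scaling factor that depends on the marginals.

### Lower Bound to the Worst-Case Error

For $1\le b\le N/2$, let $v_b$ have $q=\lfloor(N-a)/b\rfloor$ clusters of size $b$ outside the large cluster of $u$, and singletons otherwise. All overlaps of $u$ and $v_b$ are $0$ or $1$, and $qb\ge N/4$.

The case $b=2$ shows that extrapolation is needed. Each swap places at most one further pair inside the large cluster, so $\mathrm{EMI}_t-I\le(2\log2)\,t/N$. On the other hand, $\mathrm{EMI}-I\to\frac18\log2$. By itself, $\mathrm{EMI}_t$ therefore reaches a small fixed error only after order $N$ swaps.

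**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that every $K$-swap rule with $K\ge1$ satisfies*

$$\max_b\big|\widehat{\mathrm{EMI}}(u,v_b)-\mathrm{EMI}(u,v_b)\big|\ge c_1\log(N/K^2)-c_2.$$

*In particular, any fixed bound on the error of the EMI requires $K$ of order at least $\sqrt N$. An error of at most $\varepsilon\le\frac12$ in the AMI requires $K\ge e^{-c_2/(2c_1)}N^{1/2-\varepsilon/c_1}$.*

*Proof.* Let $\eta$ be the maximum, and let $Q$ be the polynomial of the rule. In Equation 1, only the $q$ cells with sizes $a,b$ can contribute, and each of them starts at overlap $0$.

The rates in Equation 5 are affine in $b$, with $\alpha_0=0$ and $\beta_0=ab$. Since $\varphi(0)=0$, it follows that $(Q(L)\varphi)(0)$ is a polynomial in $b$ of degree at most $K$ that is divisible by $b$. Write it as $\lambda\,p(b)$ with $\lambda=ab/N$. The error of the rule on $(u,v_b)$ is

$$\frac{q\lambda}N\Big(p(b)-\frac{\mathrm E\{\varphi(X)\}}\lambda\Big),\qquad\text{where }\frac{q\lambda}N\ge\frac1{12}.$$

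Jensen's inequality gives $\mathrm E\{\varphi(X)\}\ge\lambda\log\lambda$. For the other direction, we use the size-biasing identity on which FastAMI is built (Klede et al. 2023). It states that $\mathrm E\{\varphi(X)\}=\lambda\,\mathrm E\{\log(1+X')\}$, where $X'$ is hypergeometric with parameters $(N-1,a-1,b-1)$. Since $\mathrm E\{X'\}\le\lambda$, this is at most $\lambda\log(1+\lambda)$. As $b/3\le\lambda\le b/2$, we obtain

$$|p(b)-\log b|\le12\eta+\log3\qquad\text{for all integers }1\le b\le N/2.\tag{13}$$

Let $m=\lfloor N/(8K^2)\rfloor$. By the choice of $c_2$, we may assume $m\ge1$. We interpolate $x\mapsto p(1+mx)$ at Špalek's nodes $\mathcal X=\{2\}\cup\{1,4,\dots,K^2\}$ and evaluate at $0$:

$$p(1)=\sum_{x\in\mathcal X}\ell_x\,p(1+mx).$$

The Lagrange weights $\ell_x$ sum to one, and

$$|\ell_{j^2}|=\frac2{|j^2-2|}\cdot\frac{2\,K!^2}{(K-j)!\,(K+j)!}\le\frac4{|j^2-2|}.$$

Consequently, $\sum_x|\ell_x|\,(1+\log(1+x))$ is bounded by an absolute constant.

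Every node satisfies $1+mx\le N/2$ and $0\le\log(1+mx)-\log m\le\log(1+x)$. Equation 13 at the nodes therefore gives $p(1)=\log m+O(1+\eta)$, while Equation 13 at $b=1$ gives $p(1)=O(1+\eta)$. Thus $\log m=O(1+\eta)$, which is the first claim.

For the last claim, note that each $v_b$ minimizes $I$ for its marginals, so $\mathrm{AMI}\le0$. By Equation 3, an AMI error of at most $\varepsilon$ implies $|D/\widehat D-1|\le\varepsilon$. Hence $|\widehat D-D|\le2\varepsilon D\le2\varepsilon\log N$, and so $\eta\le2\varepsilon\log N$. ∎

The clustering $u$ is the same in all these examples. The bound therefore persists if the weights are tuned to a fixed ground truth.

## Conclusion

We determined how many swaps a linear adjustment for chance requires. Under the permutation model, the pairwise score explains more than 80% of the variance of the AMI for all marginals, and the factor $5N/18$ calibrates it at no extra cost. Uniformly over all pairs of clusterings, $\Theta(\sqrt N)$ swaps are necessary and sufficient to obtain the EMI to a fixed precision. The same number suffices for the AMI, and no smaller exponent works for every precision. Two constants remain open: the best root mean square error of one swap, which lies between $1/3$ and $4/9$ of a standard deviation, and the growth of $c_\varepsilon$, which our continuation argument does not quantify.

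## References

Diaconis, P.; and Shahshahani, M. 1987. Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM Journal on Mathematical Analysis*, 18.

Gates, A. J. 2025. Unifying information-theoretic and pair-counting clustering similarity. arXiv:2511.03000.

Good, I. J.; and Toulmin, G. H. 1956. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43.

Karlin, S.; and McGregor, J. 1957. The differential equations of birth-and-death processes, and the Stieltjes moment problem. *Transactions of the American Mathematical Society*, 85.

Klede, K.; Schwinn, L.; Zanca, D.; and Eskofier, B. 2023. FastAMI — a Monte Carlo approach to the adjustment for chance in clustering comparison metrics. In *AAAI*. arXiv:2305.03022.

Lazarenko, D.; and Bonald, T. 2021. Pairwise adjusted mutual information. arXiv:2103.12641.

Meilă, M. 2007. Comparing clusterings — an information based distance. *Journal of Multivariate Analysis*, 98.

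Nisan, N.; and Szegedy, M. 1994. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4.

Rivlin, T. J. 1990. *Chebyshev Polynomials*. 2nd edition. Wiley.

Romano, S.; Bailey, J.; Vinh, N. X.; and Verspoor, K. 2014. Standardized mutual information for clustering comparisons: one step further in adjustment for chance. In *ICML*.

Sachdeva, S.; and Vishnoi, N. K. 2014. Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science*, 9.

Špalek, R. 2008. A dual polynomial for OR. arXiv:0803.4516.

Vinh, N. X.; Epps, J.; and Bailey, J. 2010. Information theoretic measures for clusterings comparison: variants, properties, normalization and correction for chance. *Journal of Machine Learning Research*, 11.

Wu, Y.; and Yang, P. 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62.
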